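# Forbidden subgraphs for uniqueness and stability of single-destination Markovian transit equilibrium with boarding queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In schedule-based transit assignment, a boarding passenger is obstructed by those already on board but does not obstruct them. The resulting costs need not be monotone. This paper determines the networks on which the Markovian equilibrium is nevertheless unique. We consider acyclic time-space networks with one destination, any number of origins, and binary en-route choices. Such a network has at most one equilibrium for all increasing link costs, all barrier boarding costs and all positive scale parameters if and only if it contains none of three explicit subgraphs. The condition can be tested in polynomial time. Suppose also that each origin has a queue-free alternative and that capacity does not decrease along a run. Then the same condition characterizes global stability of a day-to-day cost dynamic with sufficiently separated adjustment rates. The conclusion does not extend to the usual flow dynamic, which can be unstable on a single platform served by one train.

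*Keywords:* schedule-based transit assignment, boarding priority, uniqueness, global stability, forbidden subgraph

## 1. Introduction

A crowded train does not impose the same cost on everyone who uses it. Through passengers keep their places, and waiting passengers share the remaining room in order of arrival. Schedule-based assignment models represent these rules in a time-space network. Planners use their equilibria to compare timetables. Such a comparison is hard to interpret if one timetable has several equilibria, or if daily adjustment does not lead to any of them.

Akamatsu, Satsukawa and Oyama (2023) proposed a model in which these matters can be analyzed. Each position in a boarding queue is a link, whose cost increases with the vehicle load just after that position has boarded. Route and departure time choices follow a Markovian network generalized extreme value (NGEV) model. They state that, on every network, the equilibrium is unique and globally stable.

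Their argument needs monotone costs. Their Lemma 3.1 derives monotonicity from the fact that the cost Jacobian is triangular with a positive diagonal, and this inference is invalid. For two queue positions with cost slopes 1 and 5, the Jacobian is $\left(\begin{smallmatrix}1&0\\5&5\end{smallmatrix}\right)$, whose quadratic form is $-1$ at $(2,-1)$. We show that uniqueness and stability can both fail. Three questions therefore remain:

(1) On which networks is the equilibrium unique, whatever the costs and choice parameters?

(2) Can these networks be recognized efficiently?

(3) Does a day-to-day adjustment process reach the equilibrium on these networks?

We answer them for single-destination networks with binary en-route choices. Transfers, departure time choice and in-vehicle crowding are allowed. Multiple equilibria can always be traced to one of three subgraphs. They involve, respectively, two boarding positions, one boarding position and one choice, or one boarding position and two choices. In their absence, and under a feasibility assumption, a cost adjustment process with separated rates converges from every initial state.

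Section 2 discusses earlier work. Sections 3 and 4 define the network, the three subgraphs and the equilibrium. Section 5 relates the subgraphs to a determinant. Section 6 proves the main theorem and its consequences, and Section 7 concludes. The appendices contain the central combinatorial lemma and the stability proof.

## 2. Related literature

### 2.1 Schedule-based transit assignment with priority

Nguyen et al. (2001) modeled priority through residual capacities, and Hamdouch and Lawphongpanich (2008) through loading rules. For hard capacities, Harks et al. (2024) proved existence with fixed departure times and gave a polynomial algorithm for a single commodity. Their travel costs do not depend on crowding. Feng et al. (2026) proved existence for the model of Nguyen et al. and showed that it can have several equilibria.

The Markovian choice models used here go back to Baillon and Cominetti (2008), Mai et al. (2015) and Oyama et al. (2022). Akamatsu et al. (2023) combined them with boarding queues and applied a Lyapunov function of Hofbauer and Sandholm (2009), which requires monotonicity. Instability is known in related departure time models (Iryo, 2019; Bar-Gera et al., 2026).

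### 2.2 Structural conditions for uniqueness and stability

Milchtaich (2005) characterized the two-terminal networks on which equilibrium is unique for all user-specific costs. Meunier and Pradeau (2014) treated rings with several origin-destination pairs. In both works, the cost of a link depends only on its own flow.

The closest antecedent is in circuit theory. Nielsen and Willson (1980) proved that a transistor circuit can have several operating points only if it contains a feedback structure of two transistors. Nishi and Chua (1984) gave related criteria for controlled sources. A linearized boarding node acts like a transistor. Our first subgraph, and the reduction to two priority nodes, are the transit counterpart of the Nielsen–Willson theorem. We give the proof in the form needed here.

Stabilization by separated adjustment rates is due to Fisher and Fuller (1958) in the linear case. The polynomial used in Appendix A is an instance of the "pure condition" of rigidity theory (White and Whiteley, 1983). It also appears in the study of hypertrees (Castravet and Tevelev, 2013).

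### 2.3 Contributions of the study

- **An exact criterion under Markovian choice.** A probabilistic choice ties two flows in a ratio. Resistors and transistors have no such element, and arbitrarily many choices can interact with one queue. The main step (Lemma 5.1) shows that two choices always suffice to exhibit a failure. To our knowledge, this yields the first structural characterization of uniqueness for transit assignment with boarding priority.
- **Global stability without monotonicity.** On the same networks, under Assumption 3.2 and with capacities that do not decrease along a run, we construct a Lyapunov function for a cost dynamic with separated rates. The boarding costs may diverge at capacity.

## 3. Problem settings

### 3.1 Time-space network with boarding queues

Let $G=(\mathcal N,\mathcal L)$ be a finite acyclic digraph, with parallel links allowed. The *origins* are the nodes without incoming links, and each has a positive demand. The total demand is $\bar q$. The *destination* $d$ is the only node without outgoing links.

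We take $G$ to be in *binary form*. This means that every other node either has one outgoing link or is a *choice node*, with one incoming and two outgoing links. Typical choices are to board or wait, and to stay or alight. Origins may have any number of outgoing links.

A set $\mathcal Q$ of nodes with one outgoing link are *boarding nodes*. Each $j\in\mathcal Q$ has

- an incoming *boarding link* $b_j$;
- an outgoing *loaded link* $\ell_j$;
- at most one further link, the incoming *through link* $t_j$.

If $t_j$ exists, we call $j$ a *priority node*. A first-in-first-out queue is a chain of boarding nodes, one for each position.

Choice nodes and priority nodes have degree three. The *stem* of a choice node is its incoming link, and the stem of a priority node is its through link.

### 3.2 Travel costs

There is one cost component for each $k\in\mathcal K=\mathcal L\cup\mathcal Q$. Link $e$ costs $h_e(x_e)$, and the boarding link $b_j$ costs an additional $h_j(x_{\ell_j})$. Let $P$ and $M$ be the $\mathcal K\times\mathcal L$ matrices in which row $e$ is $\mathbf 1_e$, and row $j$ is $\mathbf 1_{b_j}$ for $P$ and $\mathbf 1_{\ell_j}$ for $M$. The link cost vector is then
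$$C(x)=P^{\mathsf T}h(Mx).$$

**Assumption 3.1.** Each $h_k:[0,\mu_k)\to[0,\infty)$ has a continuous positive derivative and tends to infinity at $\mu_k$. For links, $\mu_e=\infty$. For boarding nodes, $\mu_j<\infty$ is the vehicle capacity.

The next assumption is used only for existence and stability.

**Assumption 3.2.** Every origin has a path to $d$ that uses no boarding link. Every priority node $j$ has a preceding boarding node $j^-$ such that all paths from an origin to $t_j$ use $\ell_{j^-}$.

The first part provides an alternative such as walking. The second says that through passengers come from the previous boarding node of the same run.

### 3.3 Three obstructions

In this subsection, link directions are ignored. A *theta* between two nodes of degree three consists of three internally disjoint paths joining them. It pairs the links at one node with the links at the other.

**Definition 3.1.** An *obstruction* is a subgraph of one of the following types.

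- **Type I.** A theta between priority nodes $j,j'$ that pairs $t_j$ with $t_{j'}$, $b_j$ with $\ell_{j'}$, and $\ell_j$ with $b_{j'}$.
- **Type II.** A theta between a priority node and a choice node that pairs their stems.
- **Type III.** A subdivision of $K_4$ whose corners are a priority node $j$, two choice nodes and a fourth node $w$. The stem of each choice node lies on its path to $w$. The stem of $j$ does not lie on its path to $w$.

**Example 3.1.** Each type can occur without the others.

*Type I.* Run $A$ picks up at stations 1 and 3, and run $B$ at stations 1, 2 and 3. Passengers at station 2 may also walk. Write $o_s$ for the origins and $A_s,B_s$ for the boarding nodes. The three paths are $A_3A_1o_1B_1B_2$, $A_3o_3B_3B_2$ and $A_3\,d\,o_2B_2$.

*Type II.* Take the Braess network with a boarding link as its bridge.

*Type III.* Two origins each have a link to $d$ and a link to their own choice node. Each choice node has one branch into a common node that leads to $d$. Their other branches become the through link and the boarding link of one priority node, whose loaded link ends at $d$. Here $w=d$.

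## 4. Markovian equilibrium assignment

Let $\theta_i>0$ be the scale parameter of node $i$, and $\alpha_e>0$ the allocation parameter of link $e$. Given link costs $c$, put $s_d=0$ and
$$s_i=-\frac1{\theta_i}\ln\sum_{e=ii'}\alpha_e\exp(-\theta_i(c_e+s_{i'})),\qquad p_e=\alpha_e\exp(-\theta_i(c_e+s_{i'}-s_i)).\tag{4.1}$$
Loading the demand with the shares $p_e$ gives a positive link flow $F(c)$, which is smooth on $\mathbb R^{\mathcal L}$.

Write $x_i$ for the total outflow of node $i$. A positive flow $x$ that meets the demands equals $F(c)$ if and only if there are node potentials $s$ with
$$c_e+\frac1{\theta_i}\ln\frac{x_e}{\alpha_ex_i}=s_i-s_{i'}\qquad\text{for all }e=ii'.\tag{4.2}$$

**Definition 4.1.** An *instance* on $G$ consists of demands, parameters $\theta,\alpha$, and costs satisfying Assumption 3.1. An *equilibrium* is a flow $x$ with $x_{\ell_j}<\mu_j$ for all $j\in\mathcal Q$ and $x=F(C(x))$.

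**Remarks.** This is the single-destination model of Akamatsu et al. (2023), with a term $h_{b_j}$ added on boarding links. That term can be read as the cost of an access link in series. Our sufficient condition for uniqueness also applies when it is zero.

As in their paper, the scale parameters are arbitrary positive numbers. The restriction $\theta_i\le\theta_{i'}$ along links, which makes NGEV a random utility model over whole paths, is considered in Corollary 6.2.

## 5. Equivalent determinant and graph conditions

### 5.1 Expansion of the Jacobian determinant

Let $U$ be the space of real circulations of $G$, and let $n=\dim U$. We identify a link $e$ with the functional $\xi\mapsto\xi_e$ on $U$. At a priority node, $\ell_j=t_j+b_j$. At a choice node $i$ with outgoing links $e,e'$, put $\omega_i=p_{e'}e-p_ee'$.

Differentiating (4.2) shows that $\xi=\nabla F(c)\,\delta c$ is the element of $U$ with $K(\eta,\xi)=-\eta\cdot\delta c$ for all $\eta\in U$. Here
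$$K(\eta,\xi)=\sum_{i\ne d}\frac1{\theta_i}\Big(\sum_{e=ii'}\frac{\eta_e\xi_e}{x_e}-\frac{\eta_i\xi_i}{x_i}\Big).\tag{5.1}$$
At an origin, $\xi_i=0$. A choice node contributes $\kappa_i\,\omega_i\otimes\omega_i$, where $\kappa_i=(\theta_ix_ip_ep_{e'})^{-1}$. The other nodes contribute zero.

If $K(\xi,\xi)=0$, then $\xi$ vanishes on the links leaving origins and splits proportionally at choice nodes. Hence $\xi=0$, and $K$ is positive definite.

For slopes $\rho\in\mathbb R^{\mathcal K}_{\ge0}$, define
$$J(c,\rho)=I-\operatorname{diag}(\rho)\,M\,\nabla F(c)\,P^{\mathsf T}.$$
Fix a basis of $U$. The identity $\det(I+XY)=\det(I+YX)$ gives $\det J=\det B/\det K$, where
$$\begin{aligned}B&=K+\sum_e\rho_e\,e\otimes e+\sum_{j\in\mathcal Q}\rho_j\,b_j\otimes\ell_j\\&=\sum_e\sigma_e\,e\otimes e+\sum_{i\text{ choice}}\kappa_i\,\omega_i\otimes\omega_i+\sum_{j\text{ priority}}\rho_j\,b_j\otimes\ell_j.\end{aligned}\tag{5.2}$$
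The coefficients $\sigma_e\ge\rho_e$ absorb the origins and the boarding nodes that have no through link.

**Definition 5.1.** A *term* is a set $S$ of $n$ elements, each a link, a choice node or a priority node. These have left and right functionals $(e,e)$, $(\omega_i,\omega_i)$ and $(b_j,\ell_j)$, respectively. The value of the term is
$$\tau(S)=\det(\text{left functionals})\cdot\det(\text{right functionals}).$$
The term is *negative* if $\tau(S)<0$ for some shares in $(0,1)$.

By the Cauchy–Binet formula, $\det B$ is the sum of the values $\tau(S)$, each multiplied by the product of the coefficients of its elements in (5.2).

**Proposition 5.1.**

(a) If there is no negative term, all principal minors of $J(c,\rho)$ are positive for all $c$ and all $\rho\ge0$. Every instance then has at most one equilibrium.

(b) If $S$ is a negative term, some instance with equal capacities has at least two equilibria. The demands, $\alpha$, and the scale parameters of nodes outside $S$ may be prescribed.

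*Proof.* (a) The terms without priority nodes sum to the determinant of $K$ plus a positive semidefinite form. This is positive, so $\det J>0$. Each principal minor of $J$ is a determinant of the same kind, with some slopes set to zero.

Let $x,x'$ be equilibria, and put $y=h(Mx)$ and $y'=h(Mx')$. Then $y-y'=\operatorname{diag}(\rho)M(x-x')$ for some $\rho\ge0$. The map
$$y\mapsto y-\operatorname{diag}(\rho)MF(P^{\mathsf T}y)$$
has Jacobian $J$ and takes the same value at $y$ and $y'$. A differentiable map on a rectangle whose Jacobian has positive principal minors everywhere is injective (Gale and Nikaidô, 1965). Hence $y=y'$ and $x=x'$.

(b) Fix a positive flow $x^0$ that meets the demands and whose shares give $\tau(S)<0$. Put $\rho_k=t$ for the links and priority nodes of $S$, and $\theta_i=1/t$ for its choice nodes. Fix all other slopes at positive values. The coefficient of $t^n$ in $\det B$ is a positive multiple of $\tau(S)$. Choose $t$ so that $\det B<0$.

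Take a common capacity $\mu>\bar q$ and boarding costs with slopes $\rho_j$ at $x^0$. Take affine link costs with slopes $\rho_e$, and choose their constants so that (4.2) holds with $x=x^0$ and $c=C(x^0)$. The constants are nonnegative if $s$ decreases steeply enough along links, which is possible because $G$ is acyclic.

Equilibria correspond to fixed points of the bounded $C^1$ map $\Phi(y)=h(MF(P^{\mathsf T}y))$. On a large ball, $\mathrm{id}-\Phi$ has Brouwer degree $1$. The fixed point given by $x^0$ has index $\operatorname{sign}\det J=-1$, so there is another. ∎

### 5.2 A reduction lemma for triples

A *triple system* consists of a set $V$ of $r+2$ points and three-element subsets $T_0,\dots,T_r$, each with a marked point called its stem. A function $\phi\in\mathbb R^V$ is *ordered* on a triple if its value at the stem lies strictly between the other two values.

A triple $\{x,y,z\}$ with stem $y$ has two kinds of *rows*, each taken up to a nonzero scalar:

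- an *active* row is $p\mathbf 1_x+(1-p)\mathbf 1_z-\mathbf 1_y$ with $0<p<1$;
- a *passive* row is the difference of two of $\mathbf 1_x,\mathbf 1_y,\mathbf 1_z$.

A *witness* consists of linearly independent rows, one for each of $T_1,\dots,T_r$, and a function $\phi$ that they annihilate and that is ordered on $T_0$.

**Lemma 5.1.** Suppose that a triple system has a witness and that no witness has a passive row. Then one of the following holds.

(i) $r=1$, and $T_1=T_0$ with the same stem.

(ii) $r=2$, the triples $T_1=\{v,u,a\}$ and $T_2=\{v,u,c\}$ both have stem $u$, and $T_0=\{u,a,c\}$ has stem $a$ or $c$.

*Proof.* See Appendix A. ∎

### 5.3 Negative terms and obstructions

**Proposition 5.2.** A negative term exists if and only if $G$ contains an obstruction. A negative term without choice nodes exists if and only if $G$ contains an obstruction of Type I.

*Proof.* Take a negative term $S$ with the least number $m$ of priority nodes and, subject to that, the least number $r$ of choice nodes. A term with $m=0$ is a square, so $m\ge1$. In the replacements below, a repeated link gives value zero.

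**Step 1: $m\le2$.** Suppose $m\ge2$, and work modulo the other $n-m$ functionals. Then $b_1,\dots,b_m$ is a basis, and $\ell_j=\sum_iN_{ji}b_i$ with $\det N<0$.

Let $I$ be a nonempty proper subset of the priority nodes. Replacing each $j\notin I$ by the link $b_j$ gives a term with the sign of the principal minor $\det N_I$. Replacing each $j\in I$ by the link $\ell_j$ gives a term with the sign of $\det N_I\det N$. Both are nonnegative by minimality, so $\det N_I=0$.

A shortest directed cycle in the support of $N$ has no chord, so its principal minor is nonzero. It must therefore have length $m$. After renumbering, $\ell_j=\nu_jb_{j+1}$ cyclically, and $\det N=(-1)^{m-1}\prod_j\nu_j$.

If $m\ge3$, replace nodes $m-1$ and $m$ by their through links $t_j=\ell_j-b_j$. Modulo these links, $b_{m-1}=\nu_{m-1}\nu_mb_1$. The cycle becomes shorter by two and keeps the same product. The new term is negative, contrary to minimality.

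**Step 2: $m=2$ gives Type I.** Let $[f,g]$ be the determinant of $f$, $g$ and the other $n-2$ functionals. The term stays negative for nearby shares. By Step 1,
$$[\ell_1,b_2]=[\ell_2,b_1]=0$$
on an open set of shares. By multilinearity, these identities hold when each $\omega_i$ is replaced by any combination of its outgoing links $e,e'$.

The product $[b_1,\ell_1][b_2,\ell_2]$ is nonzero, and it is a quadratic form in the two coefficients of each $\omega_i$. A nonzero binary quadratic form cannot vanish at all of $(1,0)$, $(0,1)$ and $(1,1)$. We can therefore replace the choice nodes, one at a time, by $e$, $e'$ or the stem $e+e'$, and keep the product nonzero.

Delete the resulting $n-2$ links. The remaining circulation space has dimension two, and both $(b_1,\ell_1)$ and $(b_2,\ell_2)$ are coordinates on it. Hence both priority nodes have degree three in the union of the remaining cycles. That union is therefore a theta between them. Links of a theta have proportional functionals only when they lie on the same path, so the two identities give the pairing of Type I.

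**Step 3: $m=1$ gives Type II or III.** Let $j$ be the priority node, and let $X\subset U$ be the common kernel of the other functionals. Then $\tau(S)<0$ exactly when $X$ is a line spanned by some $\xi$ with $\xi_{b_j}\xi_{\ell_j}<0$.

Cut each link of $S$ at its midpoint. At each node of $S$, detach the three links from one another. Call the resulting components *blocks*, and let $V$ be the set of blocks.

The blocks are trees, and the three link ends at $j$ lie in different blocks. Otherwise a cycle would give a nonzero element of $X$ with $\xi_{b_j}\xi_{\ell_j}\ge0$. A cut raises the Euler characteristic by one and a detachment raises it by two. Thus
$$|V|=(1-n)+(n-r-1)+2(r+1)=r+2.$$
In particular, $r\ge1$.

A flow through a node of $S$ delivers a vector of amounts to the blocks. Write $\bar e$ for the block containing the relevant end of link $e$.

- At a choice node with stem $e_0$, the condition $\omega_i=0$ makes this vector a multiple of $p_e\mathbf 1_{\bar e}+p_{e'}\mathbf 1_{\bar e'}-\mathbf 1_{\bar e_0}$.
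- If that node is replaced in $S$ by one of its links, the vector is a multiple of the difference of the other two unit vectors.
- At $j$, the vector is $\xi_{\ell_j}\mathbf 1_{\bar\ell_j}-\xi_{b_j}\mathbf 1_{\bar b_j}-\xi_{t_j}\mathbf 1_{\bar t_j}$. It is an active row exactly when $\xi_{b_j}\xi_{\ell_j}<0$.

Because the blocks are trees, the elements of $X$ correspond bijectively to flows through these nodes whose vectors sum to zero.

If a choice node met fewer than three blocks, its vector would already have the second form. It could then be replaced by a link, contrary to the minimality of $r$. So the nodes of $S$ define a triple system, with $T_0$ belonging to $j$.

Independent rows for $T_1,\dots,T_r$ span exactly the vectors that annihilate $\mathbf 1$ and one further function $\phi$. Hence $X$ is a line with $\xi_{b_j}\xi_{\ell_j}<0$ exactly when the rows are independent and $\phi$ is ordered on $T_0$. Thus a witness exists. A witness with a passive row would give a negative term with fewer choice nodes.

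Lemma 5.1 now applies. Within each block, take the subtree that joins the detached link ends. Case (i) gives Type II. Case (ii) gives Type III, where $w$ is the branch point in block $u$.

**Step 4: the converse.** Extend an obstruction to a connected spanning subgraph with no further cycles. Let $S$ consist of the links outside this subgraph and the priority and choice nodes named in Definition 3.1, excluding $w$.

- For Type I, we have $\ell_j=b_{j'}$ and $\ell_{j'}=b_j$ modulo these links, so $\tau(S)<0$.
- For Type II, the values $0,1,2$ on the three blocks, with $1$ on the stem block, give a witness.
- For Type III, the triples are as in Lemma 5.1(ii). If $a$ is the stem of $T_0$, the values $-1,0,1,2$ at $v,u,a,c$ give a witness.

Finally, none of the replacements introduces a choice node. Minimizing among terms without choice nodes therefore proves the second assertion, since Step 3 excludes $m=1$, $r=0$. ∎

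## 6. Uniqueness and global stability of equilibrium

### 6.1 Day-to-day dynamic

Number the cost components $1,\dots,|\mathcal K|$, with the links first and the boarding nodes following in topological order.

**Definition 6.1.** For $0<\varepsilon\le1$, the *cost dynamic* is
$$\dot y_k=\varepsilon^k\big[(MF(P^{\mathsf T}y))_k-h_k^{-1}(y_k)\big],\qquad y_k\ge h_k(0).\tag{6.1}$$

A cost component rises when the relevant flow exceeds the flow that would justify that cost. The rest points are the vectors $h(Mx)$ for equilibria $x$. This is a variant of Dynamic-C of Akamatsu et al. (2023), with each boarding cost kept as a separate coordinate.

### 6.2 Existence, uniqueness, and stability

**Theorem 6.1.** For a single-destination network $G$ in binary form, the following are equivalent.

(i) $G$ contains no obstruction.

(ii) Every instance on $G$ has at most one equilibrium.

If $G$ satisfies Assumption 3.2, they are also equivalent to the following.

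(iii) Every instance with $\mu_{j^-}\le\mu_j$ at all priority nodes has exactly one equilibrium. Its rest point is globally asymptotically stable under (6.1) for all sufficiently small $\varepsilon$, with a threshold that depends on the instance.

*Proof.* Propositions 5.1 and 5.2 give the equivalence of (i) and (ii). They also show that (iii) implies (i), since the instance in Proposition 5.1(b) has equal capacities. Under (i), all principal minors of $J$ are positive, and Appendix B derives (iii) from this. ∎

**Corollary 6.1.** Condition (i) can be tested in polynomial time.

*Proof.* Enumerate the corners and the pairing of their links. Each choice leaves an undirected disjoint paths problem with at most six terminal pairs. For a fixed number of pairs, this problem is solvable in polynomial time (Robertson and Seymour, 1995). ∎

**Corollary 6.2.** In each of the following settings, there is at most one equilibrium for all data if and only if $G$ has no obstruction of Type I.

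(a) Markovian choice with $\theta_i\le\theta_{i'}$ along links, when no choice node can be reached from a node with two or more incoming links.

(b) Deterministic (Wardrop) choice.

*Proof.* (a) Every non-origin node from which a choice node can be reached, including the choice nodes, has a single incoming link. In (5.1), combine the negative part at each such node $i'$ with its incoming link $e=ii'$. That link then has coefficient $(1/\theta_i-1/\theta_{i'})/x_e\ge0$. So (5.2) can be written without choice nodes, and Propositions 5.1 and 5.2 apply.

(b) Suppose there is no obstruction of Type I, and let $\xi\ne0$ be the difference of two equilibria. The reduced costs $C_e+s_{i'}-s_i$ are nonnegative and vanish on used links. Hence, wherever $\xi_e\ne0$, the change in $h_e$ minus the change in reduced cost is a positive multiple of $\xi_e$. The change in $h_j$ is a nonnegative multiple of $\xi_{\ell_j}$.

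Form $B$ with these multiples as slopes and with $K=0$. Then $B(\eta,\xi)=0$ for every $\eta$ in the space $U'$ of circulations supported on the support of $\xi$. Each term of $\det B|_{U'}$ extends to a term of $G$ of the same sign, by adding links outside the support. These terms are nonnegative, and those consisting only of links have a positive sum. So $B|_{U'}$ is nonsingular, a contradiction.

Conversely, a Type I term makes $\det B$ change sign as the positive slopes vary. Choose slopes at which $B$ is singular. Choose costs that are affine with those slopes near a positive flow $x^0$, and that make all reduced costs zero there. Moving from $x^0$ along a right null vector changes $C$ only by potential differences. This gives a segment of equilibria. ∎

### 6.3 Some remarks on the theorem

**Multiple equilibria on one line.** The Type I network of Example 3.1 has several equilibria for suitable costs, whatever the scale parameters. This includes ordinary logit choice. The construction prescribes boarding slopes at only one flow, so one boarding function can serve all nodes when their loads are distinct. Place an access link before each boarding link to carry the term $h_{b_j}$. This gives a counterexample to the uniqueness theorem of Akamatsu et al. (2023).

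**The flow dynamic.** Their Dynamic-D is $\dot x=F(C(x))-x$. It cannot replace (6.1) in the theorem.

**Proposition 6.1.** There is an instance with one platform, one train and a walking link whose unique equilibrium is unstable under the flow dynamic.

*Proof.* Connect an origin with demand one to three consecutive boarding nodes of equal capacity, and to $d$. There are no choice nodes. A Type I theta would pass through the origin on two paths, which is impossible. Hence the equilibrium is unique.

Choose the cost constants so that the equilibrium boarding flows are $z=(0.97,0.01,0.01)$. The cumulative loads are $X=(0.97,0.98,0.99)$. Choose the boarding slopes so that $\theta z_jh_j'(X_j)=\gamma$ for each $j$, where $\theta$ is the scale parameter of the origin.

With zero link slopes, the linearization in the variables $X$ is $-I-\gamma A$, where $A_{lj}=\mathbf 1[j\le l]-X_l$. Direct calculation gives
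$$\det(\lambda I+A)=\lambda^3+0.06\lambda^2+0.04\lambda+0.01.$$
Since $0.06\cdot0.04<0.01$, the Routh–Hurwitz criterion gives a root with positive real part. The equilibrium is therefore unstable for large $\gamma$. This persists for small positive link slopes. ∎

**Where tolls are needed.** Suppose that, at selected priority nodes, through passengers pay a toll equal to the boarding cost. At each such node, $b_j\otimes\ell_j$ in (5.2) becomes the link summand $\ell_j\otimes\ell_j$.

Form a graph on the priority nodes, with an edge for each Type I obstruction and a loop for each obstruction of Type II or III. By Propositions 5.1 and 5.2, the tolls exclude multiple equilibria in all instances exactly when the selected nodes form a vertex cover of this graph.

**Networks not in binary form.** A node with several outgoing links can be replaced by a merge followed by a binary tree. Give the new nodes the same scale parameter, and the new links $\alpha=1$ and zero cost. The loading is unchanged.

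Proposition 5.1(a) permits zero slopes, and Appendix B does not use binary form. So the conclusions in (ii) and (iii), under their stated assumptions, hold for any network that has an obstruction-free binary form. We claim the converse only for networks given in binary form.

## 7. Concluding remarks

Boarding priority can destroy monotonicity, uniqueness and stability. For single-destination networks in binary form, three subgraphs account for every failure of uniqueness. Under the stated feasibility conditions, their absence also gives a globally convergent cost dynamic.

The criterion is a worst case over costs and parameters, so a particular calibrated instance may have a unique equilibrium even when an obstruction is present. The rates in (6.1) are widely separated, and we make no claim of fast convergence. Two cases remain open: several destinations, and choices after merges under the restriction $\theta_i\le\theta_{i'}$. In the second case, our results show that excluding Type I is necessary and that excluding all three types is sufficient.

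## Appendix A. Proof of Lemma 5.1

Notation in this appendix is local. Let $\deg(x)$ be the number of triples among $T_1,\dots,T_r$ that contain $x$. For $T=(x,y,z)$ with stem $y$, put
$$w_T(\phi)=(\phi_z-\phi_y)\mathbf 1_x+(\phi_y-\phi_x)\mathbf 1_z-(\phi_z-\phi_x)\mathbf 1_y.$$
This row is active if $\phi$ is ordered on $T$, and passive if $\phi$ takes exactly two values on $T$. It annihilates $\mathbf 1$ and $\phi$, and
$$\langle w_T(\phi),\psi\rangle=-\langle w_T(\psi),\phi\rangle.\tag{A.1}$$

**Step 1: a tree on the points.** The $r\times(r+2)$ matrix with rows $w_{T_i}(\phi)$ annihilates $\mathbf 1$ and $\phi$. Its maximal minors are therefore proportional to the complementary minors of $(\mathbf 1,\phi)$. That is, the minor omitting columns $x,y$ equals $\pm(\phi_x-\phi_y)\Lambda(\phi)$, where $\Lambda$ does not depend on $x,y$.

Distinct differences $\phi_x-\phi_y$ are coprime, so $\Lambda$ is a polynomial. It is homogeneous of degree $r-1$ and has degree at most $\deg(x)-1$ in $\phi_x$. For nonconstant $\phi$, the rows are independent exactly when $\Lambda(\phi)\ne0$.

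Take a witness. If its function $\phi$ were constant on some $T_i$, the row of $T_i$ could be replaced by a passive row without losing independence. So $\phi$ is ordered on every triple, and $\Lambda(\phi)\ne0$.

Order each of $T_0,\dots,T_r$ by $\phi$, and let $\prec$ be the partial order that these chains generate. Its cover graph is connected. Indeed, the indicator of a component is annihilated by all rows, so it lies in $\operatorname{span}(\mathbf 1,\phi)$, and it is constant on $T_0$.

Call a cover not contained in $T_0$ a *hinge*. There are at least $r+1$ covers, and at most two lie in $T_0$. So there are at least $r-1$ hinges, and each lies in some $T_i$ with $i\ge1$.

Let $xy$ be a hinge. The order-preserving functions that identify $x$ with $y$, and no other pair, form a nonempty open subset of the hyperplane $\phi_x=\phi_y$. If $\Lambda$ were nonzero at one of them, we would have a witness with a passive row. Hence $\phi_x-\phi_y$ divides $\Lambda$.

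Comparing degrees shows that there are exactly $r-1$ hinges and that
$$\Lambda=\text{const}\cdot\prod_{\text{hinges }xy}(\phi_x-\phi_y).\tag{A.2}$$
The cover graph is thus a tree that contains $T_0$ as a path. Since $\sum_x(\deg(x)-1)=2(r-1)$, each partial degree bound is attained:
$$\deg(x)=1+\#\{\text{hinges at }x\}.\tag{A.3}$$

If $r=1$, we have case (i). Assume from now on that $r\ge2$.

**Step 2: the triples at a leaf.** The tree has a leaf $v\notin T_0$. Let $u$ be its neighbor, and reverse the order if necessary so that $v\prec u$. By (A.3), $v$ lies in exactly two triples. We may write them as
$$T_1=(v\prec u\prec a),\qquad T_2=(v\prec b\prec c),\qquad u\preceq b.$$
Let $R$ be the family $T_3,\dots,T_r$.

Let $\phi$ be any strictly order-preserving function. By (A.2), its rows are independent. On $V\setminus\{v\}$, the rows of $R$ annihilate a three-dimensional space. Choose a basis $\mathbf 1,\phi,\psi$ of that space with $\psi_b=\psi_c=0$.

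Put $w^*=w_{(u,b,c)}(\phi)$ if $u\ne b$, and $w^*=0$ otherwise. Then $w^*$ lies in the span of the rows of $R$. To see this when $u\ne b$, raise $\phi_v$ to $\phi_u$. The row of $T_1$ becomes a multiple of $\mathbf 1_v-\mathbf 1_u$, and modulo this row, the row of $T_2$ becomes $w^*$. The rows are now dependent by (A.2), which gives the assertion.

It follows that $\psi_u=0$. Moreover, $\psi_a\ne0$. Otherwise $\psi$, extended by $\psi_v=0$, would be annihilated by all $r$ rows.

*Claim. Every row of $R$ has a nonzero coefficient in the expansion of $w^*$.*

Let $D(f,g)$ be the determinant of $f$, $g$ and the rows of $R$, in the $r$-dimensional space of zero-sum vectors on $V\setminus\{v\}$. With $T_0=\{x,y,z\}$, put
$$D_1=D(\mathbf 1_a-\mathbf 1_c,\mathbf 1_b-\mathbf 1_c),\qquad D_0=D(\mathbf 1_x-\mathbf 1_y,\mathbf 1_z-\mathbf 1_y).$$
The condition $D_1\ne0$ means that the values at $a,b,c$ are coordinates on the space annihilated by the rows of $R$. It holds because $\psi_a\ne0$. The condition $D_0\ne0$ means the same for the values on $T_0$.

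We first describe a way to build witnesses. Change any rows of $R$ that do not occur in the expansion of $w^*$, keeping $D_1\ne0$. Let $\chi$ be annihilated by the resulting rows and ordered on $T_0$. After a small perturbation, and a change of sign if needed, we have $\chi_b<\chi_c$ and $\chi_a\ne\chi_u$. Since $w^*$ annihilates $\chi$, also $\chi_u\le\chi_b$.

If $\chi_a<\chi_u$, set $\chi_v=\chi_a$. Otherwise choose any $\chi_v<\chi_u$. Then $w_{T_2}(\chi)$ is active, and $w_{T_1}(\chi)$ is passive in the first case and active in the second.

To check independence, take the function annihilated by the rows of $R$ with values $1,0,0$ at $a,b,c$. It vanishes at $u$. The row of $T_2$ forces its extension to vanish at $v$, and the row of $T_1$ then fails to annihilate it. So the $r$ rows annihilate only $\operatorname{span}(\mathbf 1,\chi)$, and we have a witness.

Now suppose that $D_0=0$ for the original rows. Every function that they annihilate then agrees on $T_0$ with an affine function of $\phi$, so a generic one is ordered on $T_0$. Choose one with $\chi_b<\chi_c$ and $\chi_a<\chi_u$. This gives a witness with a passive row, a contradiction. Hence $D_0D_1\ne0$.

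Finally, suppose that some row of $R$ does not occur in the expansion. The product $D_0D_1$ is a nonzero quadratic form in that row, on the plane of zero-sum vectors supported on its triple. It is therefore nonzero at one of the three passive rows. Substitute that row. Since $D_0\ne0$, some annihilated function is ordered on $T_0$. We again obtain a witness with a passive row. This proves the claim.

If $u=b$, the claim forces $R=\emptyset$. Then $r=2$ and $T_0=\{u,a,c\}$. Since $u\prec a$ and $u\prec c$, the point $u$ is not the stem of $T_0$. This is case (ii).

**Step 3: some leaf has $u=b$.** Suppose that $u\ne b$ at every leaf outside $T_0$, and fix one such leaf. Let $R^*$ be $R$ together with the triple $(u,b,c)$. For every strictly order-preserving $\phi$, there is a relation
$$\sum_{T\in R^*}\lambda_T(\phi)\,w_T(\phi)=0,\qquad\lambda_{(u,b,c)}=1.\tag{A.4}$$
Its coefficients are smooth in $\phi$, and they are all nonzero by the claim.

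Differentiate (A.4) in an arbitrary direction and pair the result with $\psi$. By (A.1),
$$\sum_{T\in R^*}\lambda_Tw_T(\psi)=0.$$
On each $T\in R^*$, the function $\psi$ is affine in $\phi$ with some slope $s_T$, so $w_T(\psi)=s_Tw_T(\phi)$. The slope on $(u,b,c)$ is zero. Since the rows of $R$ are independent, all the slopes are zero.

The triples of $R^*$ form a connected family, because a component not containing $(u,b,c)$ would give a relation within $R$. Thus $\psi$ vanishes at every point covered by $R$. As $\psi_a\ne0$, we conclude that $\deg(a)=1$.

The family $R$ is nonempty, and its $r-2$ independent rows annihilate $\mathbf 1$ and $\phi$. It therefore covers at least $r$ points, that is, all of $V\setminus\{v,a\}$. By (A.4), each of these points lies in at least two triples of $R^*$. The points $u,b,c$ also lie in $T_1$ or $T_2$, so $\deg(x)\ge2$ for all $x\ne a$. By (A.3), *$a$ is the only point that lies on no hinge.*

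A leaf in $T_0$ lies on no hinge, so it equals $a$. Any leaf outside $T_0$ yields the same point $a$, and hence the same triple $T_1$, so it equals $v$. The tree is therefore a path with ends $v$ and $a$.

The stem of $T_0$ is an inner point of this path, and both of its neighbors are in $T_0$. It lies on no hinge and differs from $a$, a contradiction. ∎

## Appendix B. Proof of existence and global stability

Assume Assumption 3.2 and $\mu_{j^-}\le\mu_j$, and write $\varepsilon_k=\varepsilon^k$. Since $0<F_e\le\bar q$, solutions of (6.1) exist for all $t\ge0$ and remain in the state space.

**Step 1: an absorbing box.** We find bounds $\beta_k$, independent of $\varepsilon$, such that every solution eventually satisfies $y\le\beta$. For links, take $\beta_e=h_e(\bar q+1)$.

While the link components obey these bounds, $F_{b_j}\to0$ as $y_j\to\infty$, uniformly in the other components. Indeed, the queue-free paths bound $s_o$ from above at each origin $o$. Along a path through $b_j$, the quantities $c_e+s_{i'}-s_i$ sum to at least $y_j-s_o$. By (4.1), the smallest share on that path tends to zero.

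Treat the boarding nodes in order. For a priority node $j$, put $\delta=\mu_j-h_{j^-}^{-1}(\beta_{j^-})>0$. Choose $\beta_j'$ so that $y_j\ge\beta_j'$ implies
$$F_{b_j}\le\delta/3\qquad\text{and}\qquad h_j^{-1}(y_j)\ge\mu_j-\delta/3.$$
Let $z=y_j-(\varepsilon_j/\varepsilon_{j^-})\,y_{j^-}$. By Assumption 3.2, $F_{\ell_j}\le F_{\ell_{j^-}}+F_{b_j}$. Once the earlier bounds hold, $z\ge\beta_j'$ therefore implies
$$\dot z\le\varepsilon_j\big[F_{b_j}-h_j^{-1}(y_j)+h_{j^-}^{-1}(y_{j^-})\big]\le-\varepsilon_j\delta/3.$$
Since $\varepsilon_j\le\varepsilon_{j^-}$, we may take $\beta_j=\beta_j'+\beta_{j^-}$. At a boarding node without a through link, use $z=y_j$, $\delta=\mu_j$ and $\beta_j=\beta_j'$.

**Step 2: existence.** Add $(y_j-\beta_j-1)_+^2$ to each $h_j^{-1}(y_j)$, and let $\Psi_k$ be the modified bracket in (6.1). The estimates of Step 1 remain valid.

On a sufficiently large box $\Omega$ with lower corner $h(0)$, each $\Psi_k$ is positive on the lower $k$-face and negative on the upper $k$-face. By the Poincaré–Miranda theorem, $\Psi$ has a zero. By Step 1, this zero satisfies $y\le\beta$, so it is a rest point of the original dynamic.

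**Step 3: a Lyapunov function.** Suppose now that all principal minors of $J$ are positive. Then so are those of $-\nabla\Psi$, which equals $\operatorname{diag}(\rho)^{-1}J$ for suitable positive $\rho$.

For each $k$ and each $y_{>k}$ in the box, the equations $\Psi_1=\dots=\Psi_k=0$ have a unique solution $y_{\le k}$ in the box, and it is $C^1$ in $y_{>k}$. This follows by induction. After the first $k-1$ equations are solved, $\Psi_k$ changes sign across the $k$-th interval. Its derivative in $y_k$ is minus a ratio of consecutive leading principal minors of $-\nabla\Psi$, and so is negative.

Let $\eta_k(y_{>k})$ be the last coordinate of this solution, and put $u_k=y_k-\eta_k(y_{>k})$. The map $y\mapsto u$ is triangular and bi-Lipschitz, and it vanishes only at the rest point.

Solving the first $k-1$ equations moves $y$ by $O(\sum_{i<k}|u_i|)$. By compactness, there is therefore a constant $a>0$ such that
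$$\Psi_k(y)=-a_k(y)\,u_k+O\Big(\sum_{i<k}|u_i|\Big),$$
where $a_k$ is bounded and $a_k\ge a$. The function $\eta_k$ depends only on coordinates whose rates are at most $\varepsilon^{k+1}$. Hence, for a constant $L$ independent of $\varepsilon$, the upper right derivative satisfies
$$\varepsilon^{-k}D^+|u_k|\le-a|u_k|+L\sum_{i<k}|u_i|+L\varepsilon\sum_i|u_i|.$$

Choose $0<\gamma<1$ with $L\gamma/(1-\gamma)\le a/2$, and let $\varepsilon\le\gamma^{|\mathcal K|}/2$. Then the function $W=\sum_k\gamma^k\varepsilon^{-k}|u_k|$ satisfies
$$D^+W\le-\frac a4\sum_k\gamma^k|u_k|\le-\frac a4\,\varepsilon^{|\mathcal K|}\,W.$$

The rest point of the modified dynamic is thus exponentially stable on $\Omega$. The two dynamics agree near the rest point and on $\{y\le\beta\}$, where every solution of (6.1) eventually remains. This proves global asymptotic stability. ∎
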